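\documentclass[10pt]{article}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp rates for particle approximations of displacement monotone\\ mean field games with $C^1$ costs and degenerate Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
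\maketitle

\begin{abstract}
We study particle approximations of first-order Mean Field Games with a non-separable Hamiltonian $H$ and a terminal cost $g$, both displacement monotone. M\'esz\'aros and Osborne obtained the rate $N^{-1/d}+\tau$, for $N$ particles and time step $\tau$, when $H$ is strongly convex in the momentum and $D_pH$, $D_xH$, $D_xg$ are all Lipschitz continuous. We prove this rate without strong convexity, and with $D_xH$ and $D_xg$ merely continuous and of linear growth. Only $D_pH$ has to be Lipschitz. The rate holds for the player distribution in $L^\infty(\cW_2)$, the trajectories in $L^\infty(L^2)$ and the optimal velocities in $L^2(L^2)$, on any time horizon and for every initial distribution with a finite moment of order greater than two. It is attained by the implicit midpoint rule, started from a quantization built from Brenier potentials. For the implicit Euler scheme with an arbitrary initial error $\delta$, we prove the bound $\delta^{1/2}+\tau^{1/2}$ and show by a two-dimensional example that it is sharp over this class of data. If $D_xH$ and $D_xg$ are Lipschitz on bounded sets of $L^2$, we recover the bound $\delta+\tau$ of M\'esz\'aros and Osborne, including their estimate for the gradient of the value function, still without strong convexity.
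\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The theory of Mean Field Games (MFGs), due to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}, describes equilibria of dynamic games played by a large population of small agents. In the absence of noise, the value function $u$ and the population distribution $\rho$ are governed by
\begin{equation}\label{mfg}
\begin{cases}
-\partial_tu+H(x,-D_xu,\rho)=0&\text{in }(0,T)\times\R^d,\\
\partial_t\rho+D_x\cdot\big(\rho\,D_pH(x,-D_xu,\rho)\big)=0&\text{in }(0,T)\times\R^d,\\
u(T,\cdot)=g(\cdot,\rho(T)),\qquad\rho(0)=\rho_0 .
\end{cases}
\end{equation}
We allow $H$ to be non-separable and $\rho_0$ to be singular. The question addressed here is how much regularity and convexity of the data a particle method for \eqref{mfg} needs in order to converge at its full rate.

\medskip\noindent{\bf Review of related literature.}

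\medskip
\emph{Analysis of MFG systems.} Displacement monotonicity appears in the work of Ahuja \cite{Ah} and was developed for non-separable Hamiltonians in \cite{GMMZ,MM}. In particular, M\'esz\'aros and Mou \cite{MM} proved global well-posedness for strongly convex Hamiltonians and data with Lipschitz gradients. The basic mechanism is that the pairing of the state difference with the momentum difference is monotone in time. For a single agent this goes back to Rockafellar \cite{Ro}. Gianatti, Mierez and Silva \cite{GMS} recently proved uniqueness for state-constrained games with $C^1$ costs, under a displacement monotonicity condition that is strong in the velocity.

\medskip
\emph{Numerical analysis of MFG systems.} Convergent schemes for first-order games include the semi-Lagrangian method of \cite{CS} and the scheme of \cite{GMS}, whose convergence is qualitative. See also \cite{CCS} for time-measurable $C^{1,1}$ Hamiltonians. Meynard \cite{Me} obtained rates for extragradient iterations, and for an associated particle method, for monotone forward-backward systems with Lipschitz coefficients.

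Our starting point, and the closest earlier work, is the paper of M\'esz\'aros and Osborne \cite{MO}. They discretize the characteristics $(X,Y)$ of \eqref{mfg}, where $Y=-D_xu(\cdot,X)$, by an implicit Euler scheme with step $\tau$. The initial random variable $X_0\sim\rho_0$ is replaced by a random variable $X_0^N$ with $N$ values. Their main theorem \cite[Theorem 4.3]{MO} states that, for small $\tau$,
\begin{equation}\label{MObound}
\sup_{t}\Big(\cW_2(\rho,\rho^{\tau,N})+\|X-X^{\tau,N}\|_{L^2}+\|Y-Y^{\tau,N}\|_{L^2}\Big)\le C(\delta+\tau),\qquad\delta:=\|X_0-X_0^N\|_{L^2}.
\end{equation}
Optimal quantization then gives the rate $N^{-1/d}+\tau$ \cite[Corollary 4.6]{MO}. The hypotheses include $D^2_{pp}H\ge c_0I$ with $c_0>0$, and global Lipschitz continuity of $D_pH$, $D_xH$ and $D_xg$. All four constants enter both $C$ and the step size restriction. Strong convexity rules out bounded controls and control of the acceleration. The Lipschitz conditions rule out interaction kernels such as $|x|^{3/2}$, and also the second numerical experiment of \cite{MO}.

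Outside MFGs, it is known that the implicit Euler method is of first order for nonsmooth convex gradient flows \cite{Ru,NSV}. Initial value problems for dissipative operators on Wasserstein space are treated in \cite{CSS}, and \cite{Sa} estimates the optimal value in control problems with nonsmooth Hamiltonians. These results do not cover the forward-backward system considered here.

\medskip\noindent{\bf Our contributions.}

\medskip
We keep displacement monotonicity and the Lipschitz continuity of $D_pH$, with constant $\Lambda$. Of $D_xH$ and $D_xg$ we ask only continuity and linear growth, and we do not assume strong or even strict convexity. We consider a family of schemes indexed by $\theta\in[\frac12,1]$, where $\theta=1$ is the scheme of \cite{MO} and $\theta=\frac12$ is the implicit midpoint rule. All of them are uniquely solvable if $\Lambda\tau\le\frac14$.

Let $V=D_pH(X,-D_xu(\cdot,X),\rho)$ be the optimal velocity. Our main result, Theorem~\ref{thm:main}, concerns $\rho_0\in\cP_q(\R^d)$ with $q>2$. We construct $N$ initial particles, depending on $\rho_0$ but not on $H$ or $g$, for which the midpoint rule satisfies
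\begin{equation}\label{intro:main}
\sup_t\cW_2(\rho,\rho^{\tau,N})+\sup_t\|X-X^{\tau,N}\|_{L^2}+\|V-V^{\tau,N}\|_{L^2(0,T;L^2)}\le C\big(N^{-1/d}+\tau\big).
\end{equation}
The constant involves no modulus of continuity of $D_xH$ or $D_xg$ and no modulus of convexity of $H$. If $H$ is strongly convex, then \eqref{intro:main} also holds for the time stepping of \cite{MO}, started from our particles. If $H$ and $g$ are locally Lipschitz in the measure, the value function along trajectories converges at the same rate (Theorem~\ref{thm:value}).

Both changes to the method are needed for \eqref{intro:main}. For general $\theta$ and $X_0^N$ we bound its left-hand side by a multiple of
\[
\delta^{1/2}+\big((2\theta-1)\tau\big)^{1/2}+\tau
\]
(Theorem~\ref{thm:general}), and an example with $d=2$ shows that each term is sharp over our class of data (Proposition~\ref{prop:sharp}). The same example shows that $Y^{\tau,N}$, although it converges, has no rate that is uniform over the class. This is why \eqref{intro:main} contains $V$ in place of $Y$. When $D_xH$ and $D_xg$ are Lipschitz on bounded subsets of $L^2$, Theorem~\ref{thm:general} gives all of \eqref{MObound}, for every $X_0^N$ and without strong convexity.

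The proof of \eqref{MObound} in \cite{MO} inserts the exact solution into the scheme and bounds the residual. In our setting that residual has no rate, and we use three other facts.
\begin{enumerate}
\item The displacement monotonicity form controls the difference of velocities, even when it does not control the difference of momenta (Lemma~\ref{lem:coco}).
\item The function $t\mapsto\mathbb E[\dot X\cdot\dot Y]$ is nondecreasing. It thus has bounded variation although $\dot Y$ is only continuous, and this cancels the leading temporal error (Proposition~\ref{prop:time}).
\item A composition of two gradients of convex functions has nonnegative divergence. The spatial error is then governed by the uniform distance between Brenier potentials, which can be made of order $N^{-2/d}$ (Proposition~\ref{prop:quant}).
\end{enumerate}
We take from \cite{MO} the Hilbert space formulation, the discrete integration by parts, the use of Schaefer's theorem, and the splitting of the error into a spatial and a temporal part. Our results concern the discretization error. We do not analyze the cost of computing the initial particles or of solving the discrete system.

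\medskip\noindent{\bf Outline.}

\medskip
Section~\ref{sec:setting} contains the assumptions and the continuous problem, and Section~\ref{sec:discrete} describes the method. The results are stated in Section~\ref{sec:main}. Continuous dependence, existence and convergence are proved in Sections~\ref{sec:dep}, \ref{sec:exist} and~\ref{sec:conv}. Section~\ref{sec:sharp} gives the example, and Appendix~\ref{app} proves two auxiliary statements.

\section{Setting and Continuous Problem}\label{sec:setting}

\subsection*{Notation.}
Let $\Omega=(0,1)^d$, with Lebesgue measure $\mathbb P$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $\HH:=L^2(\Omega;\R^d)$, and $\cL_X$ for the law of $X$. The set $\cP_q(\R^d)$ consists of the probability measures with $M_q(\mu):=(\int|x|^q\dd\mu)^{1/q}<\infty$. We give $\cP_2(\R^d)$ the Wasserstein distance $\cW_2$, so that $\cW_2(\cL_X,\cL_{X'})\le\|X-X'\|$. The closed ball of radius $r$ about the origin of $\R^d$ is $B_r$. For a Lipschitz curve $e:[0,T]\to\HH$ we set
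\[
\|e\|_*:=\sup_{t\in[0,T]}\|e(t)\|+\|\dot e\|_{L^2(0,T;\HH)} .
\]
The data are lifted to $\HH$ by
\[
a(X,Y):=-D_xH(X,Y,\cL_X),\qquad b(X,Y):=D_pH(X,Y,\cL_X),\qquad G(X):=D_xg(X,\cL_X).
\]
For $Z=(X,Y)$ and $Z'=(X',Y')$ in $\HH^2$, the displacement monotonicity form is
\[
\cD(Z,Z'):=\ip{a(Z)-a(Z')}{X-X'}+\ip{b(Z)-b(Z')}{Y-Y'} .
\]

\subsection*{Standing assumptions.}
The following four conditions are in force throughout.
\begin{itemize}
\item[(A1)] The functions $H:\R^d\times\R^d\times\cP_2(\R^d)\to\R$ and $g:\R^d\times\cP_2(\R^d)\to\R$ are continuous. The derivatives $D_xH$, $D_pH$, $D_xg$ exist and are jointly continuous.
\item[(A2)] There is $\Lambda>0$ such that
$|D_pH(x,p,\mu)-D_pH(x',p',\mu')|\le\Lambda\big(|x-x'|+|p-p'|+\cW_2(\mu,\mu')\big)$.
\item[(A3)] There is a nondecreasing $\kappa:[0,\infty)\to[0,\infty)$ such that $|D_pH(0,0,\delta_0)|\le\kappa(0)$ and
\[
|D_xH(x,0,\mu)|+|D_xg(x,\mu)|\le\kappa(M_2(\mu))\,(1+|x|).
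\]
\item[(A4)] The data are displacement monotone: $\cD(Z,Z')\ge0$ and $\ip{G(X)-G(X')}{X-X'}\ge0$ for all $Z,Z'\in\HH^2$.
\end{itemize}
The next two conditions are used only where they are named.
\begin{itemize}
\item[(S)] There is $c_0>0$ such that $p\mapsto H(x,p,\mu)-\frac{c_0}2|p|^2$ is convex for all $(x,\mu)$.
\item[(L)] For each $r>0$ there is $K_r$ such that $\|a(X,Y)-a(X',Y)\|+\|G(X)-G(X')\|\le K_r\|X-X'\|$ whenever $\|X\|,\|X'\|,\|Y\|\le r$.
\end{itemize}
The hypotheses of \cite{MO} imply (A1)--(A4), (S) and (L) together.

We let $R$ be an upper bound for the $\HH$-norms of the initial data under consideration. The constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $T$, $\Lambda$, $\kappa$ and $R$. When an estimate uses an additional hypothesis, they may also depend on the constants in that hypothesis.

\begin{lemma}\label{lem:basic}
The function $H$ is concave in $x$ and convex in $p$, and $g$ is convex in $x$. The derivative $D_xH$ is $\Lambda$-Lipschitz in $p$. The maps $a,b,G$ are continuous and bounded on bounded sets, with bounds determined by $\Lambda$ and $\kappa$, and
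\begin{equation}\label{lip}
\|b(X,Y)-b(X',Y')\|\le2\Lambda\|X-X'\|+\Lambda\|Y-Y'\|,\qquad\|a(X,Y)-a(X,Y')\|\le\Lambda\|Y-Y'\| .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app}.

\begin{example}
Fix $\alpha\in(0,1)$ and let $F(x,\mu)=\int|x-y|^{1+\alpha}\dd\mu(y)$. The kernel is even and convex, so $F$ is displacement monotone. In (a) and (b) one may take $g=F$.

(a) Let $\phi:\cP_2(\R^d)\to\R^d$ be $\ell$-Lipschitz and let $4c\ge\ell^2$. The non-separable Hamiltonian
$H=\frac12|p|^2+p\cdot\phi(\mu)-\frac c2|x|^2-F(x,\mu)$
satisfies (A1)--(A4) and (S), but not (L).

(b) Write $x=(z,w)$ for position and velocity, and $p=(p_z,p_w)$. Agents who control a bounded acceleration have
\[
H=w\cdot p_z+\max_{|v|\le1}\big(p_w\cdot v-\tfrac12|v|^2\big)-F(x,\mu).
\]
Here (A1)--(A4) hold, and both (S) and (L) fail.

(c) The second experiment of \cite{MO} has $H=\frac12|p|^2$ and $g=\frac14|x|^2M_2^2(\mu)$. Then $G(X)=\frac12\|X\|^2X$ is the gradient of the convex function $\frac18\|X\|^4$. It is not globally Lipschitz, but (A1)--(A4) and (L) hold. Theorem~\ref{thm:general}(ii) therefore proves the rate observed in that experiment.
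\end{example}

\subsection*{The continuous problem.}
Given $X_0\in\HH$ with law $\rho_0$, we seek $Z=(X,Y)\in C^1([0,T];\HH^2)$ such that
\begin{equation}\label{ham}
\dot X=b(X,Y),\qquad\dot Y=a(X,Y),\qquad X(0)=X_0,\qquad Y(T)=-G(X(T)).
\end{equation}
We put $\rho(t):=\cL_{X(t)}$ and $V:=\dot X$. The Lagrangian $L(x,v,\mu):=\sup_p\{p\cdot v-H(x,p,\mu)\}$ may take the value $+\infty$. The value function is
\[
u(t,x):=\inf_{\eta(t)=x}J_t(\eta),\qquad J_t(\eta):=\int_t^TL(\eta,\dot\eta,\rho)\dd s+g(\eta(T),\rho(T)),
\]
where $\eta$ ranges over absolutely continuous curves in $\R^d$.

\begin{proposition}\label{prop:cont}
Assume {\rm(A1)--(A4)}.
\begin{itemize}
\item[\rm(i)] The system \eqref{ham} has a unique solution. The flow $\rho$ depends on $X_0$ only through $\rho_0$, and
\begin{equation}\label{contbound}
\sup_t\big(\|X\|+\|Y\|+\|\dot X\|+\|\dot Y\|\big)\lesssim1,\qquad\|\dot X(t)-\dot X(t')\|\lesssim|t-t'| .
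\end{equation}
\item[\rm(ii)] Each $u(t,\cdot)$ is finite and convex, and the Lipschitz constant of $u(0,\cdot)$ on $B_r$ is $O(1+r)$. For a.e.\ $\omega$ and all $t$, the curve $X(\cdot,\omega)$ attains the infimum defining $u(t,X(t,\omega))$, and $u(t,\cdot)$ is differentiable at $X(t,\omega)$ with gradient $-Y(t,\omega)$.
\end{itemize}
\end{proposition}
Part (i) is proved in Section~\ref{sec:exist} and part (ii) in Appendix~\ref{app}. Part (ii) says that $(u,\rho)$ is an equilibrium, and it is in this sense that we understand \eqref{mfg}. Under the hypotheses of \cite{MO} it is the solution considered there.

\section{The Discrete Problem}\label{sec:discrete}

\subsection{Discretization in time}
Let $M\in\mathbb N$, $\tau=T/M$, $t_n=n\tau$, $I_n=(t_{n-1},t_n)$ and $\theta\in[\frac12,1]$. To a sequence $(X^n,Y^n)_{n=0}^M$ in $\HH^2$ we attach the stage values
\[
\mathsf X^n:=\theta X^n+(1-\theta)X^{n-1},\qquad\mathsf Y^n:=(1-\theta)Y^n+\theta Y^{n-1},\qquad\mathsf Z^n:=(\mathsf X^n,\mathsf Y^n).
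\]
The weights are chosen so that
\begin{equation}\label{product}
\ip{X^n}{Y^n}-\ip{X^{n-1}}{Y^{n-1}}=\ip{X^n-X^{n-1}}{\mathsf Y^n}+\ip{\mathsf X^n}{Y^n-Y^{n-1}} .
\end{equation}
Given $X_0^N\in\HH$ with at most $N$ values, the numerical scheme is
\begin{equation}\label{scheme}
\begin{gathered}
X^n-X^{n-1}=\tau\,b(\mathsf Z^n),\qquad Y^n-Y^{n-1}=\tau\,a(\mathsf Z^n),\qquad n=1,\dots,M,\\
X^0=X_0^N,\qquad Y^M=-G(X^M).
\end{gathered}
\end{equation}
For a finite partition of $\Omega$, let $\cR\subset\HH$ be the space of functions that are constant on its cells. Then $a$ and $b$ map $\cR^2$ to $\cR$, and $G$ maps $\cR$ to $\cR$. For the partition into level sets of $X_0^N$ we write $\cR=\cR_N$. In this space \eqref{scheme} is a system for at most $N$ weighted particles.

We define $X^{\tau,N}:=\mathsf X^n$ on $(t_{n-1},t_n]$ and $Y^{\tau,N}:=\mathsf Y^n$ on $[t_{n-1},t_n)$, with $X^{\tau,N}(0):=X^0$ and $Y^{\tau,N}(T):=Y^M$. We also set $\rho^{\tau,N}:=\cL_{X^{\tau,N}}$, $V^{\tau,N}:=b(X^{\tau,N},Y^{\tau,N})$ and
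\[
u^{\tau,N}(t):=\int_t^TL(X^{\tau,N},V^{\tau,N},\rho^{\tau,N})\dd s+g(X^M,\cL_{X^M}).
\]
For $\theta=1$ these are exactly the approximations of \cite{MO}.

\subsection{Discretization of the initial distribution}\label{sec:quant}

\subsubsection*{Polyhedral approximation of a potential.}
Let $\psi:\R^d\to\R$ be convex and $r$-Lipschitz, and let $n\ge1$ be an integer. Divide $[-1,2]^d$ into $n^d$ equal cubes. For the centre $z$ of each cube, let
\[
\omega_z:=\operatorname*{argmin}_{\omega\in\R^d}\Big\{\psi(\omega)+\frac r2|\omega-z|^2\Big\},\qquad x_z:=r(z-\omega_z)\in\partial\psi(\omega_z).
\]
We define
\[
\psi^{[n]}(\omega):=\max_z\big\{\psi(\omega_z)+x_z\cdot(\omega-\omega_z)\big\},\qquad\psi^{[0]}:\equiv\psi(0).
\]
These functions are convex and $r$-Lipschitz. For $n\ge1$, the gradient $D\psi^{[n]}$ takes at most $n^d$ values.

\subsubsection*{The initial particles.}
Let $q>2$ and $\rho_0\in\cP_q(\R^d)$. Put $A_0=\{|x|<1\}$, $A_j=\{2^{j-1}\le|x|<2^j\}$ for $j\ge1$, and $m_j=\rho_0(A_j)$. Indices with $m_j=0$ are discarded. By Brenier's theorem \cite{Br}, there is a convex function $\psi_j$ on $\Omega$ whose gradient pushes $\mathbb P$ to $m_j^{-1}\rho_0|_{A_j}$. Since $|D\psi_j|\le2^j$, the supremum of the tangent planes extends $\psi_j$ to a convex $2^j$-Lipschitz function on $\R^d$.

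Cut $\Omega$, up to a null set, into slabs $\Omega_j$ of volume $m_j$ orthogonal to the first axis. Let $\pi_j:\Omega_j\to\Omega$ be affine bijections. With
\[
\beta:=\frac{q-2}2,\qquad\sigma:=\Big(\frac N2\,(1-2^{-\beta d})\Big)^{1/d},\qquad n_j:=\lfloor\sigma2^{-\beta j}\rfloor,
\]
we set
\begin{equation}\label{quantizer}
X_0:=(D\psi_j)\circ\pi_j,\qquad X_0^N:=\big(D\psi_j^{[n_j]}\big)\circ\pi_j\qquad\text{on }\Omega_j .
\end{equation}
Then $X_0$ has law $\rho_0$ and does not depend on $N$. We have $\sum_jn_j^d\le N/2$, and $X_0^N=0$ on the slabs with $n_j=0$. Hence $X_0^N$ takes at most $1+\lfloor N/2\rfloor\le N$ values. Finally $|X_0^N|\le1+2|X_0|$, so we may take $R=1+2M_q(\rho_0)$.

\section{Main results}\label{sec:main}

\begin{theorem}[Existence and uniqueness of numerical approximations]\label{thm:wp}
Assume {\rm(A1)--(A4)}, and let $\theta\in[\frac12,1]$ and $\Lambda\tau\le\frac14$. For every $X_0^N$ with finitely many values, the scheme \eqref{scheme} has a unique solution. It lies in $\cR_N$, and $\max_n(\|X^n\|+\|Y^n\|)\lesssim1$.
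\end{theorem}

We measure the error by
\[
E_{\tau,N}:=\sup_{t\in[0,T]}\cW_2\big(\rho(t),\rho^{\tau,N}(t)\big)+\sup_{t\in[0,T]}\|(X-X^{\tau,N})(t)\|+\|V-V^{\tau,N}\|_{L^2(0,T;\HH)} .
\]
Recall that $Y=-D_xu(\cdot,X)$.

\begin{theorem}[Convergence at the full rate]\label{thm:main}
Under the hypotheses of Theorem~\ref{thm:wp}, let $\rho_0\in\cP_q(\R^d)$ with $q>2$, and let $X_0$ and $X_0^N$ be given by \eqref{quantizer}. If $\theta=\frac12$, then for all $N\ge1$
\begin{equation}\label{mainbound}
E_{\tau,N}\le C\big(N^{-1/d}+\tau\big),
\end{equation}
where $C$ depends only on $T$, $\Lambda$, $\kappa$, $d$, $q$ and $M_q(\rho_0)$.

If either {\rm(S)} or {\rm(L)} holds, then \eqref{mainbound} holds for all $\theta\in[\frac12,1]$, with $C$ depending also on the constants in that condition. The same bound then holds for $\|Y-Y^{\tau,N}\|_{L^2(0,T;\HH)}$ under {\rm(S)}, and for $\sup_t\|(Y-Y^{\tau,N})(t)\|$ under {\rm(L)}.
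\end{theorem}

\begin{theorem}[Arbitrary initial particles]\label{thm:general}
Under the hypotheses of Theorem~\ref{thm:wp}, let $X_0\in\HH$ be arbitrary, let $X_0^N$ take finitely many values, and put $\delta:=\|X_0-X_0^N\|$.
\begin{itemize}
\item[\rm(i)] We have $E_{\tau,N}\lesssim\delta^{1/2}+((2\theta-1)\tau)^{1/2}+\tau$. Moreover, for fixed $H$, $g$ and $X_0$, $\sup_t\|(Y-Y^{\tau,N})(t)\|\to0$ as $\delta,\tau\to0$.
\item[\rm(ii)] If {\rm(L)} holds, then $E_{\tau,N}+\sup_t\|(Y-Y^{\tau,N})(t)\|\lesssim\delta+\tau$.
\item[\rm(iii)] If $D_pH(x,p,\mu)=p+\phi(x,\mu)$ for some function $\phi$, then $\sup_t\|(X-X^{\tau,N})(t)\|\lesssim\delta+\tau$.
\end{itemize}
\end{theorem}

Part (ii) with $\theta=1$ contains the bound \eqref{MObound} of \cite{MO}.

\begin{theorem}[Approximation of the value function]\label{thm:value}
In the setting of Theorem~\ref{thm:general}, suppose that for each $r>0$ there is $K_r'$ such that
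\begin{equation}\label{V}
|H(x,0,\mu)-H(x,0,\nu)|+|g(x,\mu)-g(x,\nu)|\le K_r'(1+|x|^2)\,\cW_2(\mu,\nu)
\end{equation}
whenever $M_2(\mu),M_2(\nu)\le r$. Then
\[
\sup_{t\in[0,T]}\|u(t,X(t))-u^{\tau,N}(t)\|_{L^1(\Omega)}\lesssim E_{\tau,N}+\tau .
\]
\end{theorem}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $d=2$, $T=1$, $H=x_1p_1+\frac12p_2^2$ and $X_0\equiv(1,0)$. Let $\theta\in[\frac12,1]$, $\tau\le\frac14$, $\delta\in[0,1]$ and $X_0^N\equiv(1+\delta,0)$. There is a smooth $g$, depending on $(\theta,\tau,\delta)$, such that {\rm(A1)--(A4)} hold with $\Lambda=1$ and $\kappa\equiv2$, and
\[
E_{\tau,N}^2\ge\delta+\big(\theta-\tfrac12\big)\tau+\tfrac1{12}\tau^2,\qquad\|(Y-Y^{\tau,N})(T)\|\ge1 .
\]
\end{proposition}

\begin{remark}
Thus no term in Theorem~\ref{thm:general}(i) can be improved with a constant depending only on $T,\Lambda,\kappa,R$. This is a worst-case statement over the class of data, and a fixed smooth problem may converge faster. The term $N^{-1/d}$ in \eqref{mainbound} is optimal whenever $\rho_0$ has a nontrivial absolutely continuous part. Indeed, every measure with $N$ atoms is then at $\cW_2$-distance at least $cN^{-1/d}$ from $\rho_0$, for some $c=c(\rho_0)>0$ \cite[Theorem 6.2]{GL}.
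\end{remark}

\section{Continuous dependence for Hamiltonian systems}\label{sec:dep}

The following inequality takes the place of strong convexity. It is related to the Baillon--Haddad theorem \cite{BH}, to which it reduces when $X=X'$. In \cite{Me,GMS}, a coercivity in the velocity of this kind is assumed. Here it follows from (A1)--(A4).

\begin{lemma}[Monotonicity controls the velocity]\label{lem:coco}
For all $Z=(X,Y)$ and $Z'=(X',Y')$ in $\HH^2$,
\begin{equation}\label{coco}
\|b(Z)-b(Z')\|\le\sqrt{\Lambda\,\cD(Z,Z')}+2\Lambda\|X-X'\| .
\end{equation}
\end{lemma}

\begin{proof}
Both sides are continuous, so we may assume that $X,Y,X',Y'$ belong to the space $\cR$ of some finite partition. On the Euclidean space $\cR^2$, the map $b$ is the gradient in $Y$ of $(X,Y)\mapsto\mathbb E[H(X,Y,\cL_X)]$. Convolution with a mollifier on $\cR^2$ preserves this gradient structure, the monotonicity of $(a,b)$ and the bounds \eqref{lip}. The mollified maps converge pointwise. We may therefore assume that $a$ and $b$ are smooth on $\cR^2$, that $D_Yb$ is symmetric, and that
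\[
\|D_Yb\|\le\Lambda,\qquad\|D_Xb\|\le2\Lambda,\qquad\|D_Ya\|\le\Lambda .
\]
At any point of $\cR^2$, monotonicity says that the quadratic form
\[
P(\xi,\eta):=\ip{D_Xa\,\xi+D_Ya\,\eta}{\xi}+\ip{D_Xb\,\xi+D_Yb\,\eta}{\eta}
\]
is nonnegative. Its gradient in $\eta$ is $w:=2D_Yb\,\eta+D_Xb\,\xi+(D_Ya)^*\xi$. Hence
\[
0\le P\Big(\xi,\eta-\frac w{2\Lambda}\Big)\le P(\xi,\eta)-\frac{\|w\|^2}{2\Lambda}+\frac{\|w\|^2}{4\Lambda},
\]
that is, $\|w\|^2\le4\Lambda P(\xi,\eta)$. It follows that
\[
\|D_Xb\,\xi+D_Yb\,\eta\|=\tfrac12\big\|w+(D_Xb-(D_Ya)^*)\xi\big\|\le\sqrt{\Lambda P(\xi,\eta)}+\tfrac32\Lambda\|\xi\| .
\]
Take $(\xi,\eta)=Z-Z'$ and average along the segment from $Z'$ to $Z$. The average of $P(\xi,\eta)$ is $\cD(Z,Z')$, so Jensen's inequality gives \eqref{coco}.
\end{proof}

We shall combine \eqref{coco} with Gr\"onwall's lemma in the form
\begin{equation}\label{gronwall}
\|\dot e\|\le2\Lambda\|e\|+h\ \text{ a.e.}\qquad\Longrightarrow\qquad\|e\|_*\lesssim\|e(0)\|+\|h\|_{L^2(0,T)} .
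\end{equation}

\begin{lemma}[Stability in continuous time]\label{lem:stab}
Let $Z$ and $Z'$ solve \eqref{ham} with initial data $X_0$ and $X_0'$. Then $\ip{X-X'}{Y-Y'}\le0$ on $[0,T]$. With $\cQ:=-\ip{X_0-X_0'}{Y(0)-Y'(0)}$, we have
\begin{align}
\|X-X'\|_*&\lesssim\|X_0-X_0'\|+\cQ^{1/2},\label{stabX}\\
\sup_t\|Y-Y'\|&\lesssim\|G(X(T))-G(X'(T))\|+\int_0^T\|a(X,Y)-a(X',Y)\|\dd t .\label{stabY}
\end{align}
The constants depend only on $T$ and $\Lambda$.
\end{lemma}

\begin{proof}
The function $\ip{X-X'}{Y-Y'}$ has derivative $\cD(Z,Z')\ge0$, and it is nonpositive at $T$ because $G$ is monotone. So it is nonpositive throughout, and $\int_0^T\cD(Z,Z')\dd t\le\cQ$. Now \eqref{coco} and \eqref{gronwall} give \eqref{stabX}. Next, \eqref{lip} yields
\[
\|\dot Y-\dot Y'\|\le\|a(X,Y)-a(X',Y)\|+\Lambda\|Y-Y'\|,
\]
and Gr\"onwall's lemma, applied backward from $T$, gives \eqref{stabY}.
\end{proof}

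Note that the proof of \eqref{stabY} uses only the equations and terminal conditions for $Y$ and $Y'$.

\begin{lemma}[Stability in discrete time]\label{lem:dstab}
Let $\Lambda\tau\le\frac14$ and let $(X^n,Y^n)$ solve \eqref{scheme}. Suppose that $(\tilde X^n,\tilde Y^n)$ satisfies $\tilde X^0=X_0^N$ and
\[
\tilde X^n-\tilde X^{n-1}=\tau b(\tilde{\mathsf Z}^n),\qquad\tilde Y^n-\tilde Y^{n-1}=\tau\big(a(\tilde{\mathsf Z}^n)+r^n\big),\qquad\tilde Y^M=-G(\tilde X^M)+r^0,
\]
with $r^0,\dots,r^M\in\HH$. Then $\max_n\|X^n-\tilde X^n\|\lesssim\max_n\|r^n\|$.
\end{lemma}

\begin{proof}
Put $e_n=\|X^n-\tilde X^n\|$ and $\cD_n=\cD(\mathsf Z^n,\tilde{\mathsf Z}^n)$. Apply \eqref{product} to the difference of the two sequences and sum over $n$. By the monotonicity of $G$,
\[
\tau\sum_{n=1}^M\Big(\cD_n-\ip{\mathsf X^n-\tilde{\mathsf X}^n}{r^n}\Big)=\ip{X^M-\tilde X^M}{Y^M-\tilde Y^M}\le e_M\|r^0\| .
\]
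Thus $\tau\sum_n\cD_n\le(1+T)\max_n\|r^n\|\max_ne_n$. On the other hand, \eqref{coco} gives
\[
(1-2\Lambda\tau)\,e_n\le(1+2\Lambda\tau)\,e_{n-1}+\tau\sqrt{\Lambda\cD_n}.
\]
Since $e_0=0$ and $2\Lambda\tau\le\frac12$, iteration and the Cauchy--Schwarz inequality give $\max_ne_n^2\lesssim\tau\sum_n\cD_n$. The two estimates together prove the lemma.
\end{proof}

\section{Existence of numerical approximations and of the equilibrium}\label{sec:exist}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
\emph{Uniqueness.} By Lemma~\ref{lem:dstab}, two solutions have the same $X^n$. By \eqref{lip}, the norms $f_n$ of the differences of their momenta satisfy $(1-\Lambda\tau)f_{n-1}\le(1+\Lambda\tau)f_n$ and $f_M=0$. So they vanish.

\emph{A priori bound.} Let $\tilde Y^n=0$, and define $\tilde X^n$ by $\tilde X^0=X_0^N$ and $\tilde X^n=\tilde X^{n-1}+\tau b(\tilde{\mathsf X}^n,0)$. Each step is solvable by the contraction principle, because $2\Lambda\tau\le\frac12$. From $\|b(X,0)\|\le\kappa(0)+2\Lambda\|X\|$ we get $\max_n\|\tilde X^n\|\lesssim1$. Lemma~\ref{lem:dstab} applies with $r^n=-a(\tilde{\mathsf X}^n,0)$ for $n\ge1$ and $r^0=G(\tilde X^M)$, all of which are $O(1)$. Hence any solution of \eqref{scheme} has $\max_n\|X^n\|\lesssim1$. Then $\|Y^M\|\lesssim1$ and
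\[
(1-\Lambda\tau)\|Y^{n-1}\|\le(1+\Lambda\tau)\|Y^n\|+\tau\|a(\mathsf X^n,0)\|,
\]
which gives $\max_n\|Y^n\|\lesssim1$.

\emph{Existence.} Write $X^n=X_0^N+U^n$, and define a continuous map of the finite-dimensional space $\cR_N^{2(M+1)}$ into itself by
\[
\Phi\big((U^n,Y^n)_n\big):=\Big(\tau\sum_{1\le m\le n}b(\mathsf Z^m),\ -G(X^M)-\tau\sum_{n<m\le M}a(\mathsf Z^m)\Big)_n .
\]
Schaefer's theorem \cite[Theorem 11.3]{GT} provides a fixed point of $\Phi$ if the fixed points of $\lambda\Phi$, $\lambda\in[0,1]$, form a bounded set. A fixed point of $\lambda\Phi$ solves \eqref{scheme} for the data $(\lambda H,\lambda g)$. These satisfy (A1)--(A4) with the same $\Lambda$ and $\kappa$, so the a priori bound is uniform in $\lambda$.
\end{proof}

From now on, $\hat Z=(\hat X,\hat Y)$ is the piecewise affine interpolant of $(X^n,Y^n)$ at the nodes $t_n$, and we abbreviate $\bar Z=(\bar X,\bar Y):=(X^{\tau,N},Y^{\tau,N})$. By Theorem~\ref{thm:wp},
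\begin{equation}\label{interp}
\dot{\hat X}=b(\bar Z)=O(1),\qquad\dot{\hat Y}=a(\bar Z)=O(1)\quad\text{a.e.},\qquad\sup_t\big(\|\hat X-\bar X\|+\|\hat Y-\bar Y\|\big)\lesssim\tau .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cont}{\rm(i)}]
Uniqueness follows from Lemma~\ref{lem:stab}. Suppose first that $X_0$ takes finitely many values, and run the scheme from $X_0$. The curves $\hat Z$ are uniformly bounded and uniformly Lipschitz in a finite-dimensional space. As $\tau\to0$, a subsequence converges uniformly. By \eqref{interp} and the continuity of $a,b,G$, the limit solves \eqref{ham}, and it satisfies $\sup_t(\|X\|+\|Y\|)\lesssim1$.

For general $X_0$, choose Borel maps $f_m:\R^d\to\R^d$ with finite range such that $|f_m(x)|\le|x|$ and $f_m(x)\to x$. Let $(X_m,Y_m)$ be the solution starting from $f_m(X_0)$. The $Y_m$ are uniformly bounded, so \eqref{stabX} shows that $X_m$ converges in $C([0,T];\HH)$ to some $X$. Since $a$ is Lipschitz in its second argument, the problem $\dot Y=a(X,Y)$, $Y(T)=-G(X(T))$ has a solution $Y$. By \eqref{stabY} and dominated convergence, $Y_m\to Y$ uniformly. Hence $(X,Y)$ solves \eqref{ham} and inherits the bound. The remaining estimates in \eqref{contbound} follow from the equations and \eqref{lip}.

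Finally, the finite particle system for $(X_m,Y_m)$ is determined by $(f_m)_\#\rho_0$. So the laws of $X_m(t)$, and their limit $\rho(t)$, depend only on $\rho_0$.
\end{proof}

\section{Convergence of the numerical approximations}\label{sec:conv}

\subsection{A temporal error bound uniform in $N$}

We first record how the momentum error is controlled by the state error.

\begin{lemma}\label{lem:mom}
Let $Z$ solve \eqref{ham} with any initial datum of norm at most $R$. Then
\begin{equation}\label{mom}
\sup_t\|Y-\bar Y\|\lesssim\tau+\|G(X(T))-G(X^M)\|+\int_0^T\|a(X,Y)-a(\bar X,Y)\|\dd t .
\end{equation}
Under {\rm(L)} we have $\sup_t\|Y-\bar Y\|\lesssim\tau+\|X-\hat X\|_*$. Under {\rm(S)} we have $\|Y-\bar Y\|_{L^2(0,T;\HH)}\lesssim\tau+\|X-\hat X\|_*$.
\end{lemma}

\begin{proof}
By \eqref{lip} and \eqref{interp},
$\|\dot Y-\dot{\hat Y}\|\le\|a(X,Y)-a(\bar X,Y)\|+\Lambda\|Y-\hat Y\|+O(\tau)$.
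Gr\"onwall's lemma gives \eqref{mom}, and the bound under (L) follows. Under (S),
\[
c_0\|Y-\bar Y\|\le\|b(X,Y)-b(X,\bar Y)\|\le\|\dot X-\dot{\hat X}\|+2\Lambda\|X-\bar X\|\quad\text{a.e.},
\]
and we integrate the square.
\end{proof}

The next lemma compares a solution with its time translates, a classical device for monotone evolution equations \cite{Bz}. It uses the fact that $H$ does not depend explicitly on time.

\begin{lemma}\label{lem:mono}
If $Z$ solves \eqref{ham}, then $t\mapsto\ip{\dot X(t)}{\dot Y(t)}$ is nondecreasing on $[0,T]$.
\end{lemma}

\begin{proof}
For $h>0$, the function $t\mapsto h^{-2}\ip{X(t+h)-X(t)}{Y(t+h)-Y(t)}$ has derivative $h^{-2}\cD(Z(t+h),Z(t))\ge0$ on $[0,T-h]$. As $h\to0$ it converges pointwise on $[0,T)$ to $\ip{\dot X}{\dot Y}$, which is continuous on $[0,T]$.
\end{proof}

\begin{proposition}[Temporal error]\label{prop:time}
Let $Z=(X,Y)$ solve \eqref{ham} with the same initial datum $X_0^N$ as the scheme, and let $\gamma:=(\theta-\frac12)\tau$. Then
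\begin{equation}\label{time}
\|X-\hat X\|_*^2\lesssim\tau^2+\gamma\int_0^T\|Y-\bar Y\|\dd t .
\end{equation}
Consequently $\|X-\hat X\|_*\lesssim\tau+\gamma^{1/2}$. If $\theta=\frac12$, or {\rm(S)} holds, or {\rm(L)} holds, then $\|X-\hat X\|_*\lesssim\tau$.
\end{proposition}

\begin{proof}
\emph{Step 1: a shifted comparison.} The stage value $\mathsf X^n$ equals $\hat X$ at the midpoint of $I_n$ shifted by $\gamma$. We therefore compare $\bar Z$ with
\[
Z^*(t)=(X^*(t),Y^*(t)):=Z(\min\{t+\gamma,T\}).
\]
Write $a^*=a(Z^*)$, $b^*=b(Z^*)$, $\bar a=a(\bar Z)$ and $\bar b=b(\bar Z)$. Define
\[
\zeta:=b^*-\bar b,\qquad e:=X-\hat X,\qquad f(t):=Y(T)-\int_t^Ta^*\dd t'-\hat Y(t).
\]
Then $e(0)=0$ and $f(T)=G(X^M)-G(X(T))$. So
\begin{equation}\label{ibp}
\int_0^T\big(\ip{\dot e}{f}+\ip{\dot f}{e}\big)\dd t=\ip{e(T)}{f(T)}\le0 .
\end{equation}
Direct integration gives $Y(T)-\int_t^Ta^*\dd t'=Y^*(t)-\min\{\gamma,T-t\}\,\dot Y(T)$. Together with \eqref{contbound} and \eqref{interp}, this shows that
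\begin{equation}\label{facts}
\dot f=a^*-\bar a=O(1),\qquad\dot e=\zeta+O(\gamma),\qquad Y^*-\bar Y=f+O(\tau),\qquad Y-\bar Y=f+O(\tau).
\end{equation}
Let $s(t):=t-\frac12(t_{n-1}+t_n)$ for $t\in I_n$. Then $\hat X-\bar X=(s-\gamma)\bar b$, and hence
\begin{equation}\label{Xdiff}
X^*-\bar X=e+s\,b^*-(s-\gamma)\zeta+r,\qquad r:=X^*-X-\gamma b^* .
\end{equation}
Since $\dot X$ is Lipschitz, $r=O(\tau^2)$ on $[0,T-\gamma]$. On the remaining interval, of length $\gamma\le\tau$, we have $r=O(\tau)$. Thus $\int_0^T\|r\|\dd t\lesssim\tau^2$.

\emph{Step 2: the monotonicity form.} By \eqref{facts} and \eqref{Xdiff},
\begin{equation}\label{Dsplit}
\begin{aligned}
\cD(Z^*,\bar Z)&=\ip{\zeta}{Y^*-\bar Y}+\ip{\dot f}{X^*-\bar X}\\
&=\ip{\dot e}{f}+\ip{\dot f}{e}+s\ip{a^*}{b^*}-s\ip{\bar a}{b^*}+O\big(\tau\|\zeta\|+\gamma\|f\|+\|r\|\big).
\end{aligned}
\end{equation}
The two terms containing $s$ are pointwise $O(\tau)$. We claim that their integrals are $O(\tau^2)$. Note that $\int_{I_n}s\dd t=0$ and $\int_{I_n}|s|\dd t=\tau^2/4$. On $I_n$ the function $\bar a$ is constant and $b^*$ is Lipschitz, so $\int_{I_n}s\ip{\bar a}{b^*}\dd t=O(\tau^3)$. The function $w:=\ip{a^*}{b^*}$ is bounded, and it is nondecreasing by Lemma~\ref{lem:mono}. Therefore
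\[
\Big|\int_0^Ts\,w\dd t\Big|\le\sum_{n=1}^M\int_{I_n}|s|\,\big(w-w(t_{n-1})\big)\dd t\le\frac{\tau^2}4\sum_{n=1}^M\big(w(t_n)-w(t_{n-1})\big)\lesssim\tau^2 .
\]
This proves the claim. We integrate \eqref{Dsplit} and use \eqref{ibp} and \eqref{facts} to obtain
\begin{equation}\label{Dint}
\int_0^T\cD(Z^*,\bar Z)\dd t\lesssim\tau^2+\tau\|e\|_*+\gamma\int_0^T\|Y-\bar Y\|\dd t .
\end{equation}

\emph{Step 3: conclusion.} Since $X^*-\bar X=e+O(\tau)$, Lemma~\ref{lem:coco} gives
\[
\|\dot e\|\le\|\zeta\|+O(\tau)\le\sqrt{\Lambda\,\cD(Z^*,\bar Z)}+2\Lambda\|e\|+O(\tau).
\]
By \eqref{gronwall}, $\|e\|_*^2\lesssim\tau^2+\int_0^T\cD(Z^*,\bar Z)\dd t$. We insert \eqref{Dint} and absorb the term $\tau\|e\|_*$ by Young's inequality. This proves \eqref{time}.

The integral in \eqref{time} is $O(1)$, so $\|e\|_*\lesssim\tau+\gamma^{1/2}$. This covers the case $\theta=\frac12$. Under (S) or (L), Lemma~\ref{lem:mom} bounds the last term of \eqref{time} by a multiple of $\tau(\tau+\|e\|_*)$, and Young's inequality gives $\|e\|_*\lesssim\tau$.
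\end{proof}

\subsection{The quantization error}

By \eqref{stabX}, the spatial error is governed by $\cQ$, in which $X_0-X_0^N$ is tested against gradients of convex functions. The Cauchy--Schwarz inequality gives only $\cQ\lesssim\delta$. For the particles \eqref{quantizer} we now prove a bound of order $N^{-2/d}$.

The first lemma is a version for functions of the polytope approximation of Dudley \cite{Du} and Bronshtein--Ivanov \cite{BI}.

\begin{lemma}\label{lem:dudley}
If $\psi:\R^d\to\R$ is convex and $r$-Lipschitz, then $\|\psi-\psi^{[\lfloor s\rfloor]}\|_{L^\infty(\Omega)}\le4dr/s^2$ for every real $s>0$.
\end{lemma}

\begin{proof}
If $s<1$, the left-hand side is at most $\sqrt d\,r$. Otherwise let $n=\lfloor s\rfloor\ge s/2$. Take $\omega\in\Omega$ and $x\in\partial\psi(\omega)$. The point $\omega+x/r$ lies in $[-1,2]^d$, so it is within $3\sqrt d/(2n)$ of a centre $z=\omega_z+x_z/r$. By convexity and the inequality $4\,\xi\cdot\eta\le|\xi+\eta|^2$,
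\[
0\le\psi(\omega)-\psi^{[n]}(\omega)\le(x-x_z)\cdot(\omega-\omega_z)\le\frac r4\Big|\omega+\frac xr-z\Big|^2\le\frac{dr}{n^2}.\qedhere
\]
\end{proof}

For $v=\frac12|x|^2$, the next lemma yields a bound on the squared $L^2$ distance between convex gradients by the uniform distance between their potentials. Inequalities of that type are known, see \cite{CCM,DM}. What we need is that the constant involves no second derivative of $v$.

\begin{lemma}\label{lem:div}
Let $\chi:\R^d\to\R$ be convex and $r$-Lipschitz. Let $v:\R^d\to\R$ be convex, $K$-Lipschitz on $B_{r+1}$, and differentiable at $D\chi(\omega)$ for a.e.\ $\omega\in\Omega$. Then every Lipschitz function $h$ on $\overline\Omega$ satisfies
\[
\Big|\int_\Omega Dv(D\chi)\cdot Dh\dd\omega\Big|\le4dK\,\|h\|_{L^\infty(\Omega)} .
\]
\end{lemma}

\begin{proof}
Let $v_\epsilon$ and $\chi_{\epsilon'}$ be mollifications at scales $\epsilon,\epsilon'<1$, and put $P=Dv_\epsilon\circ D\chi_{\epsilon'}$. Then $|P|\le K$ and
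\[
\operatorname{div}P=\operatorname{tr}\big(D^2v_\epsilon(D\chi_{\epsilon'})\,D^2\chi_{\epsilon'}\big)\ge0,
\]
because both matrices are symmetric and positive semidefinite. The boundary of $\Omega$ has area $2d$. With $\nu$ its outer normal, we get $\int_\Omega|\operatorname{div}P|=\int_{\partial\Omega}P\cdot\nu\le2dK$. Therefore
\[
\Big|\int_\Omega P\cdot Dh\Big|=\Big|\int_{\partial\Omega}h\,P\cdot\nu-\int_\Omega h\operatorname{div}P\Big|\le4dK\|h\|_{L^\infty(\Omega)} .
\]
The subdifferential of a convex function is upper semicontinuous, so the gradients of its mollifications converge at every point of differentiability. We let $\epsilon'\to0$ and then $\epsilon\to0$, using dominated convergence each time.
\end{proof}

We now sum over the dyadic shells, as is customary in quantization under a moment condition (see for instance \cite{DSS}).

\begin{proposition}[Quantization against convex gradients]\label{prop:quant}
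Let $X_0$ and $X_0^N$ be given by \eqref{quantizer}, and let $\xi$ be either of them. Let $v:\R^d\to\R$ be convex, $(1+r)$-Lipschitz on $B_r$ for every $r>0$, and differentiable at $\xi(\omega)$ for a.e.\ $\omega$. Then
\begin{equation}\label{quantbound}
\big|\ip{Dv(\xi)}{X_0-X_0^N}\big|\le C_{d,q}\big(1+M_q^q(\rho_0)\big)N^{-2/d} .
\end{equation}
In particular, $\|X_0-X_0^N\|^2\le2C_{d,q}(1+M_q^q(\rho_0))N^{-2/d}$.
\end{proposition}

\begin{proof}
Let $\chi_j=\psi_j$ if $\xi=X_0$, and $\chi_j=\psi_j^{[n_j]}$ if $\xi=X_0^N$. Since $|Dv(\xi)|\le1+|\xi|$, the pairing is an absolutely convergent integral, and
\[
\ip{Dv(\xi)}{X_0-X_0^N}=\sum_jm_j\int_\Omega Dv(D\chi_j)\cdot D\big(\psi_j-\psi_j^{[n_j]}\big)\dd\omega .
\]
We apply Lemma~\ref{lem:div} with $r=2^j$ and $K=3\cdot2^j$, and Lemma~\ref{lem:dudley} with $s=\sigma2^{-\beta j}$. As $2+2\beta=q$, the absolute value of the sum is at most
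\[
\sum_jm_j\cdot12d\,2^j\cdot4d\,2^j\,\frac{2^{2\beta j}}{\sigma^2}=\frac{48d^2}{\sigma^2}\sum_jm_j2^{qj}\le\frac{48d^2}{\sigma^2}\big(1+2^qM_q^q(\rho_0)\big).
\]
By the definition of $\sigma$, this is \eqref{quantbound}. For the last assertion, take $v=\frac12|x|^2$ with both choices of $\xi$ and subtract.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:general}}

Let $Z=(X,Y)$ and $Z'=(X',Y')$ solve \eqref{ham} with initial data $X_0$ and $X_0^N$, and let $u$ and $u'$ be the corresponding value functions. Put $\delta=\|X_0-X_0^N\|$, and let $\cQ$ be as in Lemma~\ref{lem:stab}. By \eqref{interp},
\begin{equation}\label{split}
E_{\tau,N}\lesssim\tau+\|X-\hat X\|_*\le\tau+\|X-X'\|_*+\|X'-\hat X\|_* .
\end{equation}
Proposition~\ref{prop:time} bounds the last term, so it remains to estimate $X-X'$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:cont}(ii),
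\[
\cQ=\ip{D_xu(0,X_0)}{X_0-X_0^N}-\ip{D_xu'(0,X_0^N)}{X_0-X_0^N} .
\]
After division by a constant depending only on $T,\Lambda,\kappa,R$, the functions $u(0,\cdot)$ and $u'(0,\cdot)$ satisfy the hypotheses of Proposition~\ref{prop:quant}, with $\xi=X_0$ and $\xi=X_0^N$ respectively. Hence $\cQ+\delta^2\le CN^{-2/d}$, and \eqref{stabX} gives $\|X-X'\|_*\le CN^{-1/d}$. In each of the three cases of the theorem, Proposition~\ref{prop:time} gives $\|X'-\hat X\|_*\lesssim\tau$. Now \eqref{mainbound} follows from \eqref{split}, and the bounds for the momentum follow from Lemma~\ref{lem:mom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(i) By \eqref{contbound} we have $\cQ\lesssim\delta$. As $\delta\le2R$, \eqref{stabX} gives $\|X-X'\|_*\lesssim\delta^{1/2}$. The estimate follows from \eqref{split} and Proposition~\ref{prop:time}. In particular $X^M\to X(T)$ and $\bar X\to X$ uniformly as $\delta,\tau\to0$. The right-hand side of \eqref{mom} then tends to zero, by the continuity of $a$ and $G$ and dominated convergence.

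(ii) By \eqref{stabY} and (L), $\|Y(0)-Y'(0)\|\lesssim\|X-X'\|_*$. So $\cQ\lesssim\delta\|X-X'\|_*$, and \eqref{stabX} with Young's inequality gives $\|X-X'\|_*\lesssim\delta$. We conclude by \eqref{split}, Proposition~\ref{prop:time} and Lemma~\ref{lem:mom}.

(iii) Here $b(X,Y)=Y+b(X,0)$. By Lemma~\ref{lem:stab} and \eqref{lip},
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|X-X'\|^2\le\ip{X-X'}{Y-Y'}+2\Lambda\|X-X'\|^2\le2\Lambda\|X-X'\|^2,
\]
so $\sup_t\|X-X'\|\lesssim\delta$. Condition (S) holds with $c_0=1$, so $\|X'-\hat X\|_*\lesssim\tau$, and \eqref{interp} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}

Let $v_i=D_pH(x_i,p_i,\mu_i)$ for $i=1,2$, with $M_2(\mu_i)\lesssim1$. Since $H$ is convex in $p$, the supremum defining $L(x_1,v_1,\mu_1)$ is attained at $p_1$. Using $p_1$ as a competitor for $L(x_2,v_2,\mu_2)$, we get
\[
L(x_1,v_1,\mu_1)-L(x_2,v_2,\mu_2)\le p_1\cdot(v_1-v_2)+H(x_2,p_1,\mu_2)-H(x_1,p_1,\mu_1).
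\]
The same holds with the indices exchanged. Put $S=1+|x_1|+|x_2|+|p_1|+|p_2|$. By (A2), (A3), Lemma~\ref{lem:basic} and \eqref{V},
\[
|L(x_1,v_1,\mu_1)-L(x_2,v_2,\mu_2)|\lesssim S\big(|v_1-v_2|+|x_1-x_2|\big)+S^2\,\cW_2(\mu_1,\mu_2).
\]
The difference $p_1-p_2$ does not appear. We apply this to $(X,Y,\rho)$ and $(\bar X,\bar Y,\rho^{\tau,N})$, take expectations and integrate in time. By the Cauchy--Schwarz inequality and the a priori bounds, the running costs differ by $O(E_{\tau,N})$ in $L^1((0,T)\times\Omega)$. In the same way,
\[
\|g(X(T),\rho(T))-g(X^M,\cL_{X^M})\|_{L^1(\Omega)}\lesssim\|X(T)-X^M\|\lesssim E_{\tau,N}+\tau .
\]
Since $u(t,X(t))=J_t(X)$ by Proposition~\ref{prop:cont}(ii), the theorem follows. \qed

\section{An example showing sharpness}\label{sec:sharp}

In the example, the first coordinate cannot be controlled. An error of size $\epsilon^2$ in that coordinate causes a response of size $\epsilon$ in the second.

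\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Define $\epsilon>0$ by $\epsilon^2=\delta+(\theta-\frac12)\tau+\frac1{12}\tau^2$, so that $\epsilon^2<3$. Choose a smooth convex $\varphi:\R\to\R$ with $\varphi'=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[\epsilon^2,\infty)$. With $\mathrm e=\exp(1)$, set
\[
g(x):=\varphi(x_1-\mathrm e-\epsilon x_2).
\]
Then $g$ is convex and $|Dg|\le2$. We also have $b=(X_1,Y_2)$, $a=(-Y_1,0)$ and $\cD(Z,Z')=\mathbb E|Y_2-Y_2'|^2$. So (A1)--(A4) hold with $\Lambda=1$ and $\kappa\equiv2$. The solution of \eqref{ham} is $X(t)=(\mathrm e^t,0)$, $Y=0$.

In the scheme, $X_1^n=\lambda X_1^{n-1}$ with $\lambda=\frac{1+(1-\theta)\tau}{1-\theta\tau}$. Since $\theta\ge\frac12$, every term of the following series is nonnegative, and the first three give
\[
\log\lambda=\sum_{m\ge1}\frac{\theta^m-(\theta-1)^m}m\,\tau^m\ge\tau+\big(\theta-\tfrac12\big)\tau^2+\tfrac1{12}\tau^3 .
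\]
As $M\tau=1$, we obtain $X_1^M=(1+\delta)\lambda^M\ge\mathrm e(1+\epsilon^2)\ge\mathrm e+2\epsilon^2$.

The component $Y_2^n$ equals a constant $y$, and $X_2^M=y$. The terminal condition gives $y=\epsilon\varphi'(X_1^M-\mathrm e-\epsilon y)$, so $0\le y\le\epsilon$. The argument of $\varphi'$ is then at least $\epsilon^2$. Hence $y=\epsilon$ and $Y^M=(-1,\epsilon)$. The second component of $V^{\tau,N}-V$ is identically $\epsilon$, so $E_{\tau,N}\ge\epsilon$, and $\|Y(T)-Y^M\|\ge1$.
\end{proof}

\appendix
\section{Proofs of auxiliary results}\label{app}

\subsection{Proof of Lemma~\ref{lem:basic}}

The convexity statements are known consequences of displacement monotonicity, cf.\ \cite{GMMZ,MM}. We include the short argument under (A1). Let $X$ have law $\mu$ and let $\mathbb P(A)=\epsilon$. For $i=1,2$, let $Z_i=(X_i,Y_i)$ equal $(x_i,p_i)$ on $A$ and $(X,0)$ elsewhere. Divide the inequality $\cD(Z_1,Z_2)\ge0$ by $\epsilon$ and let $\epsilon\to0$. Since $\cL_{X_i}\to\mu$, the map $(x,p)\mapsto(-D_xH,D_pH)(x,p,\mu)$ is monotone. Taking $p_1=p_2$ gives concavity in $x$, and taking $x_1=x_2$ gives convexity in $p$. The argument for $g$ is the same.

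By (A2), the function
\[
x\mapsto H(x,p,\mu)-H(x,p',\mu)=\int_0^1D_pH(x,p'+s(p-p'),\mu)\cdot(p-p')\dd s
\]
is $\Lambda|p-p'|$-Lipschitz. So $|D_xH(x,p,\mu)-D_xH(x,p',\mu)|\le\Lambda|p-p'|$. This and (A2) give \eqref{lip}. With (A3) we also get $|D_xH(x,p,\mu)|\le\kappa(M_2(\mu))(1+|x|)+\Lambda|p|$. Thus $a$, like $b$ and $G$, takes values in $\HH$ and is bounded on bounded sets. Finally, a convergent sequence in $\HH^2$ has a subsequence that converges a.e.\ with a square integrable majorant. Continuity then follows from (A1) and dominated convergence. \qed

\subsection{Proof of Proposition~\ref{prop:cont}(ii)}

We adapt the verification argument for convex problems of Lagrange, cf.\ \cite{Ro}. By Fubini's theorem, $Z$ has a version such that, for a.e.\ $\omega$, the path $(x,y)=Z(\cdot,\omega)$ is a $C^1$ solution of
\[
\dot x=D_pH(x,y,\rho),\qquad\dot y=-D_xH(x,y,\rho),\qquad y(T)=-D_xg(x(T),\rho(T)).
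\]
Fix such an $\omega$, and let $\eta$ be absolutely continuous with $\eta(t)=x(t)+h$. Convexity of $H$ in $p$ gives $L(x,\dot x,\rho)=y\cdot\dot x-H(x,y,\rho)$. By the definition of $L$, the concavity of $H$ in $x$ and the convexity of $g$,
\begin{equation}\label{verif}
\begin{aligned}
L(\eta,\dot\eta,\rho)&\ge y\cdot\dot\eta-H(\eta,y,\rho)\ge L(x,\dot x,\rho)+\frac{\mathrm d}{\mathrm ds}\big(y\cdot(\eta-x)\big),\\
g(\eta(T),\rho(T))&\ge g(x(T),\rho(T))-y(T)\cdot(\eta(T)-x(T)).
\end{aligned}
\end{equation}
Hence $J_t(\eta)\ge J_t(x)-y(t)\cdot h$. So $x$ is optimal, and
\begin{equation}\label{subgrad}
u(t,x(t)+h)\ge u(t,x(t))-y(t)\cdot h .
\end{equation}

Now let $\eta_h$ solve $\dot\eta_h=D_pH(\eta_h,y,\rho)$ with $\eta_h(t)=x(t)+h$. By (A2), $\sup|\eta_h-x|\le\mathrm e^{\Lambda T}|h|$. For this curve the first inequality in \eqref{verif} is an equality, so $J_t(\eta_h)$ is finite. The other two are equalities up to $o(|h|)$, uniformly in time, because $D_xH$ and $D_xg$ are uniformly continuous on compact sets. Thus $u(t,x(t)+h)\le u(t,x(t))-y(t)\cdot h+o(|h|)$. Together with \eqref{subgrad}, this shows that $u(t,\cdot)$ is finite everywhere and differentiable at $x(t)$ with gradient $-y(t)$. The Lagrangian is a supremum of functions that are convex in $(x,v)$. So $J_t$ is convex, and therefore $u(t,\cdot)$ is convex.

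It remains to prove the Lipschitz bound. Subtracting $H(0,0,\mu)$ from $H$ and $g(0,\mu)$ from $g$ changes $u(0,\cdot)$ by a constant and leaves \eqref{ham} unchanged. We may therefore assume that $|H(z,p,\rho(s))|+|g(z,\rho(T))|\lesssim1+|z|^2+|p|^2$. By \eqref{contbound}, $\mathbb E[\sup_t(|X|^2+|Y|^2)]\lesssim1$, so we can choose $\omega$ with $\sup_t(|x|+|y|)\lesssim1$. Then $|J_0(x)|\lesssim1$ and $J_0(\eta_h)\lesssim1+|h|^2$. With \eqref{subgrad}, this gives $|u(0,z)|\lesssim1+|z|^2$ for all $z\in\R^d$. The Lipschitz constant of a convex function on $B_r$ is at most its oscillation on $B_{2r+1}$ divided by $r+1$. For $u(0,\cdot)$ this is $O(1+r)$. \qed

\end{document}
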